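# PAC LEARNING UNDER THE UNIVERSAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple PAC model of Li and Vitányi, where examples follow the Solomonoff–Levin distribution $\mathbf m$, is characterized without Kolmogorov complexity: a class is learnable under $\mathbf m$ if and only if it can be taught by a *blind* teacher, who knows the distribution but not the target. Learnability is therefore independent of the reference machine. The main result settles the case of deterministic finite automata: DFA are learnable by DFA in polynomial time under $\mathbf m$ if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. The proof builds small automata which depend on a hidden graph colouring, although no polynomial sample chosen in advance reveals that colouring. It also shows that one round of membership queries is not enough to PAC learn DFA by DFA, unless $\mathrm{NP}=\mathrm{RP}$. The equivalence with $\mathrm{NP}\subseteq\mathrm{P/poly}$ holds for DNF formulas too.

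**Mathematics Subject Classification.** 68Q17, 68Q30, 68Q32, 68Q45.

*Keywords and phrases:* PAC learning, universal distribution, teaching model, finite automata.

## Introduction

Li and Vitányi [15] proposed to replace the arbitrary distributions of PAC learning by the universal distribution $\mathbf m$, which favours simple examples. In the PACS model of Denis, D'Halluin and Gilleron [9], simplicity is measured relative to the target concept. Denis and Gilleron [10] explained PACS learnability results in terms of teaching: the distribution gives enough weight to a teaching set built from the target.

Their paper points out two difficulties. A source of examples which depends on the target may collude with the learner. And a model based on Kolmogorov complexity relies on a non-computable distribution and on a choice of reference machine. The original model of Li and Vitányi escapes the first difficulty, since $\mathbf m$ ignores the target. It is thus natural to ask exactly how much help $\mathbf m$ provides.

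The classical test case is that of finite automata. Pitt [18] asked whether DFA are PAC identifiable under the uniform distribution or under some other known simple distribution. Parekh and Honavar [17] proved that all DFA are PACS learnable, and that DFA of logarithmic Kolmogorov complexity are learnable under $\mathbf m$. The results under $\mathbf m$ for DNF [15], for decision lists [6] and for query learnable classes [7] also put a simplicity condition on the target. We study what happens without such a condition.

We first characterize the model. A blind teacher is given a distribution and a size bound. With unlimited computation, it prepares polynomially many points and a small circuit which turns their labels into a hypothesis. We prove that a class is learnable under $\mathbf m$ exactly when a blind teacher succeeds for every distribution. A connection between target-independent training distributions and non-adaptive membership queries appears in the work of Medvedev et al. [16]. Here one fixed distribution plays the part of all blind teachers, and it delivers their circuits as well as their points.

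Our main theorem is that DFA are learnable by DFA under $\mathbf m$ if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. The hypothesis may be polynomially larger than the target. Unless the polynomial hierarchy collapses, Pitt's question therefore has a negative answer for the universal distribution on words of a given length.

The known hardness results for DFA, by Pitt and Warmuth [19], Kearns and Valiant [14], and Chalermsook, Laekhanukit and Nanongkai [8], do not give this. They control which words the learner sees. A blind teacher can ask for other words, in particular for a prefix of one example followed by a suffix of another. Such words expose the states of the target, and Angluin's algorithm [2] learns every DFA when they may be chosen adaptively. The lower bounds on the number of query rounds in [5] concern exact identification, and do not apply to approximation.

We therefore need an automaton that uses a secret without showing it. Angluin and Kharitonov [3] neutralize queries by authenticating the examples. An automaton can only remember a short fingerprint, so a polynomial sample contains successful forgeries. Our automata tolerate them. They use nested retries, arranged so that the secret cannot affect the answer unless one word contains more than $r$ successful forgeries. The constant $r$ is arbitrary, and the exponent in the size of the automaton does not depend on it.

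The models are defined in Section 1 and the characterization is stated in Section 2. Finite automata are studied in Section 3. Section 4 treats DNF formulas and compares the models. The two longer proofs are in the appendices.

## 1. SIMPLE PAC LEARNING AND BLIND TEACHERS

### 1.1. Notations and preliminary definitions

Let $X_n=\{0,1\}^n$. Logarithms are in base 2. A *representation scheme* is a polynomial-time recognizable set of binary strings, called well formed. Each well-formed string $c$ has an arity $n\le|c|$ and defines a function $X_n\to\{0,1\}$. The arity and the values $c(x)$ are computable in polynomial time.

A *concept class* $C$ is a recursively enumerable set of well-formed strings. This covers classes defined by upper bounds on Kolmogorov complexity. We write $C_{n,l}$ for the set of concepts of arity $n$ and length at most $l$. We always suppose that $l\ge\max(n,2)$.

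A *hypothesis class* $H$ consists of all the well-formed strings of a scheme. We suppose throughout that a truth table over $X_n$ can be converted into a member of $H$ in time $2^{O(n)}$. This holds for DNF, decision lists, decision trees, circuits and DFA. A DFA concept is an automaton together with $1^n$, and represents the accepted words of length $n$. As in [10], the length of the examples is fixed, so that a learner cannot gain time from very long examples.

The error of $h$ for a target $c$ under a distribution $D$ is $D(\{x:h(x)\ne c(x)\})$. The *distance* between two distributions, or two random variables, is the total variation distance.

Let $K$ be the prefix complexity for a fixed reference machine. The universal distribution conditioned on $X_n$ is
$$\mathbf m_n(x)=2^{-K(x)}/Z_n,\qquad Z_n=\sum_{x\in X_n}2^{-K(x)}.$$
We have $\Omega(n^{-2})\le Z_n\le1$. If $D$ is a distribution on $X_n$ given by a table of rationals, Shannon–Fano coding gives
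$$\mathbf m_n(x)\ \ge\ 2^{-K(x)}\ \ge\ 2^{-K(D)-O(1)}D(x).\tag{1}$$

### 1.2. Definition of the models

**Definition 1.1** ([15]). $C$ is *simple PAC learnable by $H$* if some randomized algorithm has the following property. Given $n,l,\epsilon,\delta$ and examples of any $c\in C_{n,l}$ drawn according to $\mathbf m_n$, it runs in time polynomial in $l,1/\epsilon,1/\delta$. With probability at least $1-\delta$, it outputs some $h\in H$ of error at most $\epsilon$ under $\mathbf m_n$.

When $H$ is not mentioned, $H=C$, as in [10].

A *questionnaire* $Q$ is a list of points $x_1,\dots,x_s\in X_n$ together with a boolean circuit with $s$ inputs and several outputs. Its size is the length of its binary description. We write $Q(c)$ for the output on $c(x_1),\dots,c(x_s)$, read as a padded string. Given $l$ and $D$, we say that $Q$ is *correct for $c$* if $Q(c)$ is a hypothesis in $H$ of arity $n$ and of error at most $1/l$ under $D$.

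**Definition 1.2.** $C$ is *blindly teachable by $H$* if there is an integer $a\ge 1$ such that, for all $n,l$ and every distribution $D$ on $X_n$, some questionnaire of size at most $l^a$ is correct for all $c\in C_{n,l}$.

The questionnaire depends on $D$ but not on the target. Neither $D$ nor the choice of the questionnaire has to be computable.

## 2. THE CHARACTERIZATION THEOREM

**Theorem 2.1.** *A concept class is simple PAC learnable by $H$ if and only if it is blindly teachable by $H$.*

The proof is given in Appendix A. Its two directions rest on the following facts:

- if some distribution defeats all small questionnaires, then the first one found by exhaustive search is simple, so $\mathbf m_n$ dominates it;
- $\mathbf m_n$ is close to a simple distribution, which has simple questionnaires, and simple strings of polynomial length can be reassembled from a sample of $\mathbf m_n$.

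Definition 1.2 mentions no universal machine. Hence:

**Corollary 2.2.** *Simple PAC learnability does not depend on the reference machine.*

Although the learner is a uniform algorithm, it benefits from non-uniform computation:

**Corollary 2.3.** *If $\mathrm{NP}\subseteq\mathrm{P/poly}$, every hypothesis class $H$ is simple PAC learnable by $H$.*

*Proof.* Fix $n,l,D$. By a union bound, there are $O(l^2)$ points which distinguish any two members of $H_{n,l}$ that disagree with probability more than $1/l$ under $D$. Finding a member of $H_{n,l}$ with given labels on these points is an NP search problem. It is thus solved by a circuit of polynomial size, and Theorem 2.1 applies. ∎

## 3. LEARNING FINITE AUTOMATA

We now state the main theorem.

**Theorem 3.1.** *DFA are simple PAC learnable if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

Let $\chi(G)$ and $\alpha(G)$ be the chromatic number and the independence number of a graph $G$. We use the following result.

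**Theorem 3.2** (Feige and Kilian [11]). *For every fixed $0<\gamma<1/2$, SAT reduces in randomized polynomial time, with bounded error, to distinguishing $N$-vertex graphs with $\chi(G)\le N^\gamma$ from those with $\alpha(G)\le N^\gamma$.*

Our construction is summarized in the next proposition. It is essential that the exponents 5 and 13 do not depend on $k$ and $r$.

**Proposition 3.3.** *Fix integers $k\ge4$ and $r\ge1$, and let $N$ be large enough. There are a length $n\le N^5$ and a distribution $D$ on $X_n$, depending only on $N,k,r$, with the following property. To each $N$-vertex graph $G$ and each key $\varphi$, a bit string of polynomial length, corresponds a function $F_{G,\varphi}:X_n\to\{0,1\}$. It can be evaluated in polynomial time from $G$ and $\varphi$, and its restriction to the support of $D$ does not depend on $\varphi$. Moreover:*

*(i) if $\chi(G)\le N^{1/k}$, there are DFA concepts $A_\varphi$ of size at most $N^{13}$ which agree with $F_{G,\varphi}$ on the support of $D$ and satisfy, for a uniformly random key,*
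$$\Pr_\varphi\,[A_\varphi(x)\ne F_{G,\varphi}(x)]\le N^{-r-1}\quad\text{for every }x\in X_n;$$

*(ii) if $\alpha(G)\le N^{1/4}$, every DFA with at most $N^{k/4}$ states has error at least $1/N$ for $F_{G,\varphi}$ under $D$.*

*The distribution $D$ can be sampled in polynomial time, up to an exponentially small distance.*

In the construction, asymptotic notation refers to $N\to\infty$ with $k$ and $r$ fixed.

### 3.1. Puzzles, hints and tables

Let $V=\{1,\dots,N\}$ be the vertex set. A *puzzle* is a tuple $(u_1,\dots,u_k)\in V^k$ followed by a *question* $(i,v,v')$, where $1\le i\le k$ and $v,v'\in V$. All fields are written in binary with fixed lengths. The puzzle is *valid* if its fields are in range and $u_i\in\{v,v'\}$. Its *value* is 1 if $vv'$ is an edge and $u_i=v$, and is 0 otherwise.

A *random puzzle* is drawn as follows. The tuple, the index $i$ and a vertex $z$ are uniform and independent. The pair $(v,v')$ is $(u_i,z)$ or $(z,u_i)$, with probability $1/2$ each.

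There are two ways to find the value of a valid puzzle with little memory. If the question is written before the tuple, it suffices to remember the question. If a proper colouring is known, it suffices to remember the colours of the tuple: the value is 1 exactly when $vv'$ is an edge and $u_i$ has the colour of $v$. We call the result of this second rule the *guess*. The guess is 0 if a field is out of range.

Let $\mu=\lceil2\log\log N\rceil$ and $M=2^\mu$. Elements of $P=\{0,1\}^\mu$ are called *pointers*. A *table* is a map $T:P\to P$, written as the list of its values.

A *hint* $y$ consists of $\mu$ groups of $N^4$ puzzles. Its value $\mathrm{val}(y)\in P$ has one bit for each group, the sum modulo 2 of the values in that group. The guess of a hint is obtained in the same way from the guesses of its puzzles. A *random hint* consists of independent random puzzles.

### 3.2. The words

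Put
$$w_0=0,\qquad w_{j+1}=(r+1)(w_j+1),\qquad w=w_r+1.$$
Thus $w$ is a constant. A word consists of $w$ *steps*, and step $t$ has the form
$$y_t\quad T_t\quad \bar y_t\quad \bar T_{t-1}.$$
Here $y_t$ is a hint, $T_t$ and $\bar T_{t-1}$ are tables, and $\bar y_t$ is a hint in which every question is written before its tuple. The last field is absent from step 1. The total length $n$ is $N^4(\log N)^{O(1)}$, and every word of $X_n$ is parsed in this way.

Let $p_t=\mathrm{val}(\bar y_t)$. The word is *coherent* if all the puzzles of all the $\bar y_t$ are valid and
$$\bar T_{t-1}(p_{t-1})=p_t\qquad(2\le t\le w).$$

The barred fields are meant to be copies. Step $t$ is *forged* if $(\bar y_t,\bar T_{t-1})\ne(y_t,T_{t-1})$. In this comparison the bits of $\bar y_t$ are put back in the order of $y_t$, and the tables are omitted when $t=1$.

A key $\varphi$ consists of $w$ matrices over $\mathbb F_2$, which define linear maps $\varphi_1,\dots,\varphi_w$ with $\lceil\log N\rceil$ output bits. With the same conventions, a word *passes* if
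$$\varphi_t(y_t,T_{t-1})=\varphi_t(\bar y_t,\bar T_{t-1})\quad\text{for all }t.$$
For a random key, each forged step satisfies its equation with probability at most $1/N$, independently of the others. Therefore
$$\Pr_\varphi[x\text{ passes}]\le N^{-r-1}\quad\text{if }x\text{ has more than }r\text{ forged steps}.\tag{2}$$

Under $D$, the $y_t$ are random hints and the $T_t$ are uniform tables, all independent, and no step is forged. This distribution does not depend on $G$.

On coherent words in the support of $D$, the label will be the first bit of $T_w(p_w)$. Anyone can compute $p_t$ from $\bar y_t$, but by then $T_t$ has gone by. An automaton which knows a colouring obtains $p_t$ from $y_t$, in time to use it. Once it has done so, it can stay ahead without the colouring, by following the tables.

### 3.3. The automata

Let $g_1,\dots,g_w$ be any sequence of pointers. The procedure $\mathrm{Find}_j(e)$ of Figure 1 tries to obtain $p_e$ before $T_e$ is read. Its *span* is the set of steps $e-w_j,\dots,e$. For $j\ge1$, the spans of its $r+1$ possible recursive calls partition the steps $e-w_j,\dots,e-1$.

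```
Procedure Find_j(e)
begin
    if j = 0 then return g_e
    for i = 1 to r+1
        Set t to e - w_j - 1 + i (w_{j-1} + 1)
        if Find_{j-1}(t) = p_t then          -- success at step t
            return T_{e-1}( ... T_{t+1}( T_t(p_t) ) ... )
        endif
    endfor
    return the all-zero pointer
end
```
Figure 1. Nested retries.

**Lemma 3.4.** *Let $x$ be a coherent word with at most $r$ forged steps. Then $\mathrm{Find}_r(w)$ has the same value for all sequences $(g_t)$ such that $g_t=p_t$ at every unforged step. If no step is forged, this value is $p_w$.*

*Proof.* We only consider such sequences. By coherence,
$$T_{t-1}(p_{t-1})=p_t\quad\text{whenever step }t\ge2\text{ is not forged}.\tag{3}$$

We first show that $\mathrm{Find}_j(e)=p_e$ if its span has no forged step. For $j=0$ this is the assumption on $g_e$. For $j\ge1$, the first recursive call succeeds by induction, and (3) carries its pointer to $p_e$.

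It follows that every call with $j\ge1$ has a success, because one of its $r+1$ disjoint subspans has no forged step.

We now prove by induction on $j$ that, if two sequences give different values to $\mathrm{Find}_j(e)$, then its span contains at least $j+1$ forged steps. For $j=0$, the sequences differ at $e$, so step $e$ is forged.

Let $j\ge1$. The returned value is determined by the word and by the step of the first success. The two runs therefore have their first successes at different steps $t<t'$. Both runs call $\mathrm{Find}_{j-1}(t)$, and only one obtains $p_t$. By induction, the span of that call contains $j$ forged steps, none of them after $t$.

Suppose that none of the steps $t+1,\dots,t'$ is forged. Then (3) gives $T_{t'-1}(\cdots T_t(p_t)\cdots)=p_{t'}$, and the two runs return the same value. This is a contradiction, so there is one more forged step, and the induction is complete.

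Taking $j=r$ proves the lemma. ∎

Consider the following rule:

> Accept $x$ if and only if $x$ is coherent, $x$ passes, and the first bit of $T_w(\mathrm{Find}_r(w))$ is 1.

The function $F_{G,\varphi}$ is defined by this rule with $g_t=p_t$. It is computable in polynomial time without any colouring. Words in the support of $D$ always pass, so its values there do not depend on $\varphi$.

Suppose now that $G$ has a proper colouring with at most $N^{1/k}$ colours, and fix one. The function $A_\varphi$ is defined by the same rule, with $g_t$ equal to the guess of $y_t$.

**Lemma 3.5.** *$A_\varphi$ is represented by a DFA concept of size at most $N^{13}$.*

*Proof.* The state contains the position in the word. The graph, the colouring and the key are built into the transitions. The state also contains the following data.

- Data on the current puzzle. In $y_t$, these are the colours of the tuple, which take at most $N$ values, the vertex being read, and the question. In $\bar y_t$, they are the question, the vertex being read, and a constant number of bits. There are $O(N^4)$ possibilities.
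- Accumulators for the fingerprint equations. Equation $t$ involves only bits of steps $t-1$ and $t$. At most two accumulators are thus active at once, which gives $O(N^2)$ possibilities.
- A constant number of pointers and flags, used to compute $g_t$ and $p_t$, to check coherence, and to run $\mathrm{Find}$.

Let us justify the last item. Coherence can be checked because $p_{t-1}$ and $p_t$ are both known when $\bar T_{t-1}$ is read. For $\mathrm{Find}$, we claim that the value of each call $\mathrm{Find}_j(e)$ is known before $T_e$ is read. This is true for $j=0$. For $j\ge1$, when a recursive call at step $t$ returns $p$, the automaton stores $p$ and picks up $T_t(p)$. After $\bar y_t$, it compares $p$ with $p_t$. In case of success, it applies each of $T_{t+1},\dots,T_{e-1}$ in turn to the pointer it picked up. This proves the claim, and the recursion has constant depth.

Altogether there are $N^{10}(\log N)^{O(1)}$ states. ∎

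*Proof of Proposition 3.3 (i).* If $x$ is not coherent, both functions reject it. If $x$ is coherent and step $t$ is not forged, then $y_t$ consists of valid puzzles, and its guess is $p_t$. By Lemma 3.4, the two functions therefore agree on all words with at most $r$ forged steps. These include the support of $D$. On any other word they can differ only if the word passes, and (2) applies. ∎

Part (ii) says that a small automaton never gets ahead when $G$ has no large independent set. It is proved in Appendix B.

### 3.4. The reduction

*Proof of Theorem 3.1.* One direction is Corollary 2.3. Conversely, suppose that DFA are simple PAC learnable. By Theorem 2.1, they are blindly teachable with some exponent $a$. Apply Proposition 3.3 with $r=13a$ and $k=52a$, and put $l=N^{13}$.

Let $Q$ be a questionnaire for $n,l,D$. Its size is at most $l^a=N^r=N^{k/4}$, and it does not depend on any graph. With $Q$ as advice, we test an $N$-vertex graph $G$ as follows:

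1. draw a key $\varphi$, and label the points of $Q$ by $F_{G,\varphi}$;
2. evaluate the circuit of $Q$, and reject unless its output $h$ is a DFA concept of arity $n$;
3. estimate the error of $h$ for $F_{G,\varphi}$ under $D$, to within $1/(4N)$ and with confidence $9/10$;
4. accept if the estimate is at most $1/(2N)$.

Suppose that $\chi(G)\le N^{1/k}$. Since $Q$ has at most $N^r$ points, all their labels are those of $A_\varphi$ with probability at least $1-1/N$. In that case $h=Q(A_\varphi)$ has error at most $1/l$ for $A_\varphi$, and hence for $F_{G,\varphi}$. The test accepts with probability at least $2/3$.

Suppose that $\alpha(G)\le N^{1/k}$. The automaton $h$ has at most $N^{k/4}$ states, so its error is at least $1/N$. The test rejects with probability at least $9/10$.

By Theorem 3.2, SAT has randomized circuits of polynomial size and bounded error. Amplifying and fixing the random bits gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

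The construction also applies to the standard PAC model. A learner uses *one round of membership queries* if it first receives labelled random examples and then submits all its queries at once.

**Corollary 3.6.** *If DFA are PAC learnable by DFA in polynomial time with one round of membership queries, then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* With $l=N^{13}$, $\epsilon=1/l$ and $\delta=1/10$, the learner runs in time at most $N^b$ for some integer $b$. Take $r=b$ and $k=4b$. Replace $Q$ in the test above by the learner, stopped after $N^b$ steps. Draw its examples from $D$, and use $F_{G,\varphi}$ for all labels. The labelled examples do not depend on $\varphi$, so neither do the queries. The same union bound therefore applies. The test is now uniform, so $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

## 4. DNF FORMULAS AND COMPARISON

For DNF, the colouring can be hidden completely. The following proof is a variant of the reductions of Alekhnovich et al. [1] and Feldman [12], with a distribution that does not depend on the graph.

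**Proposition 4.1.** *DNF formulas are simple PAC learnable if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* One direction is Corollary 2.3. Suppose that DNF are blindly teachable with exponent $a$. Let $k=8a$, $n=kN$ and $l=N^4$. View a point as a tuple $(S_1,\dots,S_k)$ of subsets of $V$. Let $f_G$ be 1 if all the $S_i$ have at most one element, or if some $S_i$ contains two distinct non-adjacent vertices.

To draw from $D$, choose a uniform tuple of singletons. With probability $1/2$, replace a random coordinate by $\{v,v'\}$, where $v$ and $v'$ are uniform and independent.

Suppose that $\chi(G)\le N^{1/k}$. Take a term "$v,v'\in S_i$" for each $i$ and each pair of distinct non-adjacent vertices. For each of the at most $N$ tuples of colours, take a term saying that every $S_i$ lies in its colour class. The disjunction of these terms is $f_G$, and its size is at most $l$.

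Suppose that $\alpha(G)\le N^{1/4}$. Let $h$ be a DNF with at most $l^a=N^{k/2}$ terms and error less than $1/4$. It accepts at least half of the tuples of singletons. The tuples of singletons accepted by one term form a product $U_1\times\dots\times U_k$. The terms for which all $|U_i|\le N^{1/4}$ accept at most $N^{3k/4}$ tuples in total. Hence, for some $i$, a fraction at least $1/(4k)$ of the tuples are accepted by a term with $|U_i|>N^{1/4}$.

Such a term has no positive literal in coordinate $i$, and $U_i$ contains an edge. The term still accepts when coordinate $i$ is replaced by that edge, whereas $f_G$ rejects. The error of $h$ is thus at least $1/(8k^2N^2)\ge N^{-3}$.

Label a questionnaire for $n,l,D$ by $f_G$. Its output has error at most $N^{-4}$ in the first case. In the second case, it is ill formed or has error at least $N^{-3}$. We conclude as for Theorem 3.1. ∎

The situation is summarized below. The results of [17] use examples of variable length.

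| class | simple targets, under $\mathbf m$ | all targets, PACS | all targets, under $\mathbf m$ |
|---|---|---|---|
| DNF | yes [15] | yes [9, 10] | iff $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Prop. 4.1) |
| DFA | yes [17] | yes [17] | iff $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Th. 3.1) |

Exact learnability from queries implies PACS learnability [7, 10]. Since DFA are learnable from queries [2], Theorem 3.1 shows that it does not imply simple PAC learnability, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 5. CONCLUSION

The universal distribution gives a learner exactly the help of a teacher who knows the distribution and ignores the target. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, this help is not enough to learn DFA or DNF in their own representations. The earlier positive results cannot then dispense with both of their alternative assumptions, a simple target or a source of examples which depends on the target.

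Our lower bounds concern polynomial time and hypotheses of the same kind as the target. They say nothing about prediction with other hypotheses. We also leave open how many rounds of membership queries are needed to PAC learn DFA by DFA.

## APPENDIX A. PROOF OF THE CHARACTERIZATION THEOREM

### A.1. From a learner to a blind teacher

Let $\mathcal A$ be a simple PAC learning algorithm for $C$ by $H$.

**Lemma A.1.** *There is a constant $a_0$ with the following property. If $B\ge1$ is an integer and $D\le B\,\mathbf m_n$ pointwise, then some questionnaire of size at most $(lB)^{a_0}$ is correct under $D$ for all $c\in C_{n,l}$.*

*Proof.* Run $\mathcal A$ independently $l+3$ times, with $\epsilon=1/(2lB)$ and $\delta=1/2$. Draw $O(l^3)$ further examples from $D$, and return a hypothesis with the fewest mistakes on them.

Fix $c$. Except with probability $2^{-l-3}$, some run has error at most $1/(2l)$ under $D$. By Hoeffding's inequality, except with probability $2^{-l-3}$, all the empirical errors are within $1/(4l)$ of the true ones. When both events occur, the returned hypothesis has error at most $1/l$.

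The points and the random bits can all be drawn in advance, independently of $c$. Since $|C_{n,l}|<2^{l+1}$, one choice of them works for every $c\in C_{n,l}$. Fix it. What remains is a computation on the labels, in time polynomial in $lB$, and it can be written as a circuit. ∎

We now use the principle, due to Li and Vitányi, that the first counterexample found by a search is simple.

Call $(n,l,a)$ *bad* if, for some $D$, no questionnaire of size at most $l^a$ is correct for all of $C_{n,l}$. There are finitely many such questionnaires. Each one fails either by an ill-formed output or by a strict inequality on an error. The witnessing distributions thus form an open set, and one of them is rational.

Given a bad triple, enumerate $C$ and the rational distributions in parallel. Stop when some distribution $D^*$ defeats all these questionnaires on the members of $C_{n,l}$ enumerated so far. This search is effective and halts. Hence
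$$K(D^*)\le4\log l+2\log a+O(1).$$
By (1), $D^*\le\kappa l^4a^2\,\mathbf m_n$ for an integer $\kappa$ independent of $n,l,a$. Lemma A.1 gives a correct questionnaire for $D^*$ of size at most $(\kappa l^5a^2)^{a_0}$.

If $a$ is large enough, this size is at most $l^a$ for all $l\ge2$. For such an $a$, no triple is bad. So $C$ is blindly teachable by $H$.

### A.2. From a blind teacher to a learner

Suppose that $C$ is blindly teachable by $H$ with exponent $a$.

**Lemma A.2.** *For all $n\le l$, there is a rational distribution $D$ at distance at most $1/l$ from $\mathbf m_n$ such that $K(D)=O(\log l)$.*

*Proof.* Choose an integer $J=O(l^3)$ with $JZ_n\ge l$, and let $j=\lfloor JZ_n\rfloor$. Approximate the numbers $2^{-K(x)}$, $x\in X_n$, from below by running all programs in parallel. Stop when the current approximations $\nu(x)$ sum to at least $j/J$. This happens because $X_n$ is finite.

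Let $D$ be the normalization of $\nu$. It is computable from $n,J,j$. Both $D$ and $\mathbf m_n$ are pointwise at least $\nu/Z_n$, whose total mass is at least $1-1/(JZ_n)\ge1-1/l$. ∎

**Lemma A.3.** *For this $D$ and each $c\in C_{n,l}$, there is a questionnaire $Q$ of size at most $l^a$ which is correct for $c$ and satisfies $K(Q)=O(\log l)$.*

*Proof.* Let $\mathcal Q_\tau$ be the set of questionnaires of size at most $l^a$ that are correct for the members of $C_{n,l}$ enumerated by time $\tau$. These sets decrease to a nonempty set $\mathcal Q_\infty$. Define $j$ by $2^j\le|\mathcal Q_\infty|<2^{j+1}$. Let $\mathcal Q$ be the first $\mathcal Q_\tau$ with fewer than $2^{j+1}$ elements. It is computable from $D$, $l$ and $j$, and $j\le l^a$.

Call a well-formed string of arity $n$ and length at most $l$ *easy* if at least half of the members of $\mathcal Q$ are correct for it. This is decidable, and every $c\in C_{n,l}$ is easy.

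Repeatedly choose the first member of $\mathcal Q$ that is correct for at least half of the easy strings not yet served. One exists by averaging. After at most $l+1$ choices, all easy strings are served. Each chosen questionnaire is determined by $D,l,j$ and its rank in this list. ∎

A questionnaire may be much longer than an example. We reassemble it by an elementary form of list recovery for Reed–Solomon codes (compare Sudan [20]).

**Lemma A.4.** *For every integer $b\ge1$, there is an algorithm which draws examples from $\mathbf m_n$, runs in time polynomial in $l$, and, with probability at least $1-2^{-l}$, obtains one of the following:*

- *the whole truth table of the target;*
- *the labels of all $x\in X_n$ with $K(x)\le b\log l$, together with a list containing all strings $z$ with $|z|\le l^b$ and $K(z)\le b\log l$.*

*Proof.* Let $d=\lceil e\log l\rceil$ and $q=2^d$, where the constant $e$ is chosen below. Every point has probability at least $2^{-2n-O(1)}$. If $n<2d$, a polynomial sample therefore contains the whole table with the required probability. Suppose that $n\ge2d$.

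To a string $z$, associate the polynomial $R_z$ over $\mathbb F_q$ whose coefficients are the bits of $z$ followed by a leading 1. Distinct strings give distinct polynomials. Let
$$\Gamma_z=\{\xi\,R_z(\xi)\,0^{n-2d}:\xi\in\mathbb F_q\}\subseteq X_n,$$
where field elements are written on $d$ bits.

Let $z$ be a prefix of one of the strings to be listed. A point of $\Gamma_z$ is described by that string, the integers $|z|,n,d$, and the $d$ bits of $\xi$. Since $d\le n\le l$, its complexity is at most $d+b'\log l$, for an integer $b'\ge b$ which does not depend on $e$. We set $e=b+b'+4$.

Draw a sample of $2l^{b'+1}q$ examples. A given point of complexity at most $d+b'\log l$ is missed with probability at most $\exp(-2l)$. There are at most $2^l$ points. With probability at least $1-2^{-l}$, the sample thus contains all the points of such complexity.

Let $s=8l^{b'+1}$, so that $sl^b\le q$. For distinct strings of length at most $l^b$, the sets $\Gamma_z$ share at most $l^b$ points. The union of $s$ of these sets therefore has at least $sq-s^2l^b/2\ge sq/2$ points, which exceeds the sample size. Hence fewer than $s$ such strings have $\Gamma_z$ inside the sample.

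Explore the binary tree of strings down to depth $l^b$, keeping and extending $z$ only if $\Gamma_z$ is inside the sample. This takes polynomial time and finds all the required strings. ∎

We can now describe the learner. It first increases $l$ so that $l\ge4/\epsilon$ and $2^{1-l}\le\delta$. Let $b\ge a$ be a constant such that the questionnaires of Lemma A.3, and all their points, have complexity at most $b\log l$. The learner applies Lemma A.4. If it obtains the truth table, it converts it into a member of $H$.

Otherwise, it evaluates every listed questionnaire whose points have known labels, and keeps the outputs which are hypotheses of arity $n$. By Lemmas A.2 and A.3, one of them has error at most $2/l$ under $\mathbf m_n$. A fresh polynomial sample estimates all their errors to within $1/l$, except with probability $2^{-l}$. The hypothesis with the best estimate then has error at most $4/l\le\epsilon$. The total probability of failure is at most $2^{1-l}\le\delta$. This proves Theorem 2.1. ∎

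## APPENDIX B. PROOF OF THE LOWER BOUND FOR AUTOMATA

We prove Proposition 3.3 (ii). Suppose that $\alpha(G)\le N^{1/4}$, and fix a DFA with $L\le N^{k/4}$ states. We write $q\cdot z$ for the state reached from $q$ after reading $z$. The letter $U$ denotes a uniform pointer, independent of all other variables. Entropy is written $\mathsf H$.

We show first that the automaton sometimes fails on a puzzle.

**Lemma B.1.** *Let $\sigma$ be a map on $V^k$ with at most $L$ values. Any prediction of the value of a random puzzle from $\sigma(u_1,\dots,u_k)$ and the question is wrong with probability at least $N^{-3}$.*

*Proof.* We have
$$\sum_i\mathsf H(u_i\mid\sigma)\ \ge\ k\log N-\log L\ \ge\ \tfrac34k\log N.$$
Fix $i$ such that $\mathsf H(u_i\mid\sigma)\ge\frac34\log N$.

For a value $s$ of $\sigma$, call a vertex $v$ *heavy* if $\Pr[u_i=v\mid\sigma=s]\ge1/(8N)$. The other vertices have total conditional probability at most $1/8$. If the heavy vertices form an independent set, then
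$$\mathsf H(u_i\mid\sigma=s)\le1+\tfrac14\log N+\tfrac18\log N\le\tfrac12\log N.$$
This entropy never exceeds $\log N$. So, with probability at least $1/2$ over $s$, some edge $vv'$ has two heavy ends.

Condition on such an $s$. The question $(i,v,v')$ occurs together with $u_i=v$ with probability at least $1/(16kN^2)$. The same holds with $u_i=v'$. The predictor sees the same data in both cases, while the values are 1 and 0. Its overall error is thus at least $1/(32kN^2)\ge N^{-3}$. ∎

Consequently, it learns almost nothing about the value of a hint. The argument is the one-pass case of the streaming XOR lemma (see [4]). Put $\theta=M\exp(-2N)$.

**Lemma B.2.** *Let $y$ be a random hint. For every state $q$, the pairs $(q\cdot y,\mathrm{val}(y))$ and $(q\cdot y,U)$ are at distance at most $\theta$.*

*Proof.* Let $s_0=q,s_1,s_2,\dots$ be the states between consecutive puzzles. Conditioned on all these states, the puzzles are independent, and the law of the $j$-th one depends only on $s_{j-1}$ and $s_j$. Let $b_j$ be its value, and put
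$$\beta_j=\bigl|\mathbb E[(-1)^{b_j}\mid s_{j-1},s_j]\bigr|.$$
The state $s_j$ is a function of the question and of the state reached after the tuple. Lemma B.1 therefore gives
$$\mathbb E[\beta_j\mid s_0,\dots,s_{j-1}]\le1-2N^{-3}.$$

A nonempty parity of the bits of $\mathrm{val}(y)$ is a sum of at least $N^4$ of the $b_j$. Its conditional bias is the product of the corresponding $\beta_j$. By successive conditioning, the expectation of this product is at most $(1-2N^{-3})^{N^4}\le\exp(-2N)$. Finally, the distance of a distribution on $P$ from the uniform one is at most the sum of the biases of its $M-1$ nonempty parities. ∎

The next lemma is the usual one-way lower bound for the index function (see [13]). For a uniform table $T$, let $\Delta(q,p)$ be the distance between $(q\cdot T,T(p))$ and $(q\cdot T,U)$.

**Lemma B.3.** *For every state $q$, the average of $\Delta(q,p)$ over $p\in P$ is at most $\sqrt{(\log L)/M}$.*

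*Proof.* The entries of $T$ are independent, so the mutual informations satisfy
$$\sum_pI(T(p);q\cdot T)\le I(T;q\cdot T)\le\log L.$$
Apply Pinsker's inequality and the concavity of the square root. ∎

We now follow the automaton along a coherent word. Under $D$, whatever the hints are, the word is coherent with probability exactly $M^{-(w-1)}$. Conditioned on coherence, the hints are thus still independent random hints. The tables are uniform subject to $T_t(p_t)=p_{t+1}$ for $t<w$.

Define another distribution $D'$ on coherent words without forged steps. Draw $p_1$ uniformly. For $t=1,\dots,w$, draw a random hint $y_t$ conditioned on $\mathrm{val}(y_t)=p_t$, draw a uniform table $T_t$, and set $p_{t+1}=T_t(p_t)$. The conditioning is possible by Lemma B.2, since $\theta<1/M$.

Given $(p_1,\dots,p_w)$, the word has the same law under $D'$ as under $D$ conditioned on coherence. Under $D'$, this tuple is uniform. Under the conditioned $D$, its entries are independent and each is within $\theta$ of uniform. The two distributions are therefore at distance at most $w\theta$.

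Under $D'$, let $q_t$ be the state before step $t$, and let $q_{w+1}$ be the final state. Let $d_t$ be the distance between $(q_t,p_t)$ and $(q_t,U)$. Clearly $d_1=0$.

**Lemma B.4.** *For $1\le t\le w$, we have $d_{t+1}\le d_t+2\theta+\sqrt{(\log L)/M}$.*

*Proof.* Let $q'=q_t\cdot y_t$. We change the law of $(q',p_t)$ three times.

1. Make $p_t$ uniform and independent of $q_t$. Since $y_t$ depends on the past only through $p_t$, this costs distance at most $d_t$.
2. Give $p_t$ the law of the value of a random hint. This costs at most $\theta$. Now $y_t$ is an unconditioned random hint, independent of $q_t$.
3. Replace the second coordinate of the pair by $U$. By Lemma B.2, this costs at most $\theta$.

So $(q',p_t)$ is within $d_t+2\theta$ of a pair whose second coordinate is uniform and independent of the first. Since $0\le\Delta\le1$, Lemma B.3 gives
$$\mathbb E\,\Delta(q',p_t)\le d_t+2\theta+\sqrt{(\log L)/M}.$$

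Let $Y=(y_1,\dots,y_t,T_1,\dots,T_{t-1})$. It determines $q'$ and $p_t$, and $T_t$ is independent of it. The distance between
$$(Y,\ q'\cdot T_t,\ T_t(p_t))\qquad\text{and}\qquad(Y,\ q'\cdot T_t,\ U)$$
is therefore $\mathbb E\,\Delta(q',p_t)$. The remaining fields $\bar y_t$ and $\bar T_{t-1}$ of step $t$ are determined by $Y$. Hence $q_{t+1}$ is a function of $(Y,q'\cdot T_t)$, and $d_{t+1}\le\mathbb E\,\Delta(q',p_t)$. ∎

Recall that $w$ is constant, $\log L=O(\log N)$ and $M\ge\log^2N$. Lemma B.4 gives $d_{w+1}=o(1)$.

By Lemma 3.4, on a word drawn from $D'$, the value of $F_{G,\varphi}$ is the first bit of $T_w(p_w)=p_{w+1}$. The answer of the automaton depends only on $q_{w+1}$. Its error under $D'$ is thus at least $1/2-o(1)$. Its error under $D$ is at least
$$M^{-(w-1)}\bigl(\tfrac12-o(1)\bigr).$$
Since $M\le2\log^2N$, this exceeds $1/N$ for large $N$. Proposition 3.3 is proved. ∎
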